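\documentclass[]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{sectsty}
\usepackage[hidelinks]{hyperref}

\sectionfont{\scshape\centering\fontsize{11}{14}\selectfont}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\GT}{\mathbb{GT}}
\newcommand{\wt}{\mathrm{wt}}

\title{\large \bf A ROBINSON-SCHENSTED CORRESPONDENCE FOR $\beta$-DYSON, $\beta$-LAGUERRE AND $\beta$-JACOBI PROCESSES WITH $\beta\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every $\beta\ge 2$ and every $N$ we construct a deterministic, non-anticipating rule for inserting a continuous path in $\R^N$ into a non-degenerate Gelfand-Tsetlin pattern. The map from the initial pattern and the path to the trajectory of the top row and the final pattern is a homeomorphism. For $\beta=2$ it is the continuous Robinson-Schensted correspondence. If Brownian motion is inserted into a pattern with the $\beta$-Gibbs law, then the top row is a $\beta$-Dyson Brownian motion and, given its trajectory, the final pattern is again $\beta$-Gibbs. This extends the multidimensional Pitman theorem to $\beta>2$. The same construction realizes the intertwinings of \cite{Assiotis} between $\beta$-Laguerre and between $\beta$-Jacobi processes, for $\beta\ge2$ and parameters that keep the particles off the endpoints. For Dyson Brownian motion started from the origin, we construct the inverse map for all $\beta\ge2$ and show that it is almost surely invertible when $(N-2)(N+1)(\beta-2)<2$.
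\end{abstract}

\section{Introduction}

The purpose of this paper is to realize the intertwining relations of \cite{Assiotis} and \cite{RamananShkolnikov}, for $\beta\ge2$, by deterministic and invertible transformations of paths.

When $\beta=2$, Dyson Brownian motions of dimensions $1,\dots,N$ can be coupled in a Gelfand-Tsetlin pattern in two classical ways. In the first, due to Warren \cite{Warren}, each of the $N(N+1)/2$ particles has its own Brownian motion. This coupling was extended to $\beta>2$ in \cite{GorinShkolnikov}, \cite{BudwayShkolnikov}, and to the $\beta=2$ Laguerre and Jacobi processes in \cite{InterlacingDiffusions}, \cite{Sun}. The second is the multidimensional version \cite{OConnellYor}, \cite{BougerolJeulin}, \cite{BBO} of Pitman's $2M-X$ theorem \cite{Pitman}. It uses only $N$ Brownian motions and it comes from a bijection, a continuous form of the Robinson-Schensted correspondence \cite{OConnellTams}.

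Both couplings are discussed in Remark 1.3 of \cite{Assiotis}, where a general $\beta$ version is proposed for the first. For the second, the deformations to general Jack or Macdonald parameters that are known to us, such as \cite{BorodinPetrov} and \cite{AignerFrieden}, replace the bijection by a random algorithm. We show that in continuous space and time, for $\beta\ge2$, there is a true bijection.

We start with the processes. Fix $N\ge1$ and $\beta\ge 2$, and put
\[
\theta=\frac{\beta}{2},\qquad g=\theta-1\ge0 .
\]
We work in coordinates in which the noise is additive. Each of the three cases is then described by an interval $I$, an increasing function $h$ and a weight $\omega$:
\[
\begin{array}{lllll}
\text{Dyson:} & I=\R, & h(r)=r, & \omega(r)=1, &\\[2pt]
\text{Laguerre:} & I=(0,\infty), & h(r)=r^2, & \omega(r)=r^{(\theta d-1)/2}, & \theta d\ge2,\\[2pt]
\text{Jacobi:} & I=(0,\frac{\pi}{2}), & h(r)=\sin^2 r, & \omega(r)=(\sin r)^{\theta a-\frac12}(\cos r)^{\theta b-\frac12}, & \theta a,\theta b\ge1 .
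\end{array}
\]
These conditions on $d,a,b$ are assumed throughout. For $n\le N$ let $W^n=\{x\in I^n:x_1<\dots<x_n\}$, let $\omega_n=\omega\,(h')^{\theta(N-n)}$, and consider the equation
\begin{align}\label{sde}
dX=dB+\nabla\log\psi_n(X)\,dt,\qquad \psi_n(x)=\prod_{i=1}^n\omega_n(x_i)\prod_{i<j}\big(h(x_j)-h(x_i)\big)^{\theta},
\end{align}
where $B$ is a standard Brownian motion in $\R^n$. In the first case $X$ is $\beta$-Dyson Brownian motion. In the other two, $(h(X_1),\dots,h(X_n))$ is the $\beta$-Laguerre process with parameter $d+2(N-n)$, or the $\beta$-Jacobi process with parameters $(a+N-n,b+N-n)$, in the normalization of \cite{Assiotis}. Under our assumptions, a solution started in $W^n$ stays there for all time (see \cite{CepaLepingle}, \cite{DemniBESQ}, \cite{DemniJacobi}). We denote its law by $\mathbb{P}^{(n)}_x$ and its semigroup by $P^{(n)}(t)$.

Define the set of interlacing pairs
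\[
\cS_n=\{(x,y)\in I^{n+1}\times I^n:\ x_j<y_j\le x_{j+1},\ 1\le j\le n\},
\]
and write $u_j=y_j-x_j$ and $v_j=x_{j+1}-y_j$ for the two kinds of gaps. In our coordinates, the Dixon-Anderson probability density of $y$ given $x$ is
\[
\lambda_n(x,y)=\frac{\Gamma((n+1)\theta)}{\Gamma(\theta)^{n+1}}\,
\frac{\prod_{i<l}(h(y_l)-h(y_i))}{\prod_{j<k}(h(x_k)-h(x_j))^{2\theta-1}}
\prod_{i,j}|h(x_j)-h(y_i)|^{\theta-1}\prod_{i}h'(y_i).
\]
The corresponding Markov kernel $\Lambda_n$ satisfies
\begin{align}\label{intertwining}
P^{(n+1)}(t)\Lambda_n=\Lambda_nP^{(n)}(t),\qquad t\ge0 .
\end{align}
This is proven in \cite{GorinShkolnikov}, \cite{RamananShkolnikov} in the Dyson case, and it is Theorem 1.1 of \cite{Assiotis} in the other two.

We can now define the insertion. Let
\[
\Phi_n(x,y)=\log\frac{\lambda_n(x,y)\psi_{n+1}(x)}{\psi_n(y)},\qquad
D_j=\partial_{x_j}+\partial_{y_j}\ \ (j\le n),\qquad D_{n+1}=\partial_{x_{n+1}},
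\]
with $\lambda_0=\psi_0=1$. Suppose that $(x,y)$ is a continuous path in $\cS_n$ and $w$ is a continuous real path. We say that $x$ is obtained by \textit{inserting $w$ into $y$} if, in integrated form,
\begin{align}\label{insertion}
\begin{split}
dx_j&=dy_j+D_j\Phi_n(x,y)\,dt+d\ell_{j-1}-d\ell_j,\qquad 1\le j\le n,\\
dx_{n+1}&=dw+D_{n+1}\Phi_n(x,y)\,dt+d\ell_n .
\end{split}
\end{align}
Here $\ell_0=0$, and for $j\ge1$ the function $\ell_j$ is continuous and non-decreasing, starts from $0$, and grows only when $v_j=0$. If $g>0$, the drift has poles at $v_j=0$ and we also require that $\int dt/v_j<\infty$. No stochastic integral is involved. In the Dyson case,
\[
D_j\Phi_n=g\sum_{k\ne j}\left(\frac1{x_j-y_k}+\frac1{y_j-x_k}-\frac1{x_j-x_k}-\frac1{y_j-y_k}\right),
\]
where $k$ runs up to $n+1$ and the fractions containing $y_{n+1}$ are omitted.

Let $\GT_N$ be the set of patterns $p=(x^1,\dots,x^N)$ with $(x^{n+1},x^n)\in\cS_n$ for all $n$. These are the patterns that we call non-degenerate. The \textit{weight} $\wt(p)\in\R^N$ has coordinates $\sum_jx^n_j-\sum_jx^{n-1}_j$. Fix $T>0$, and let $C_0$ be the space of continuous paths $w:[0,T]\to\R^N$ with $w(0)=0$. All path spaces carry the uniform topology. A continuous path $\mathsf{P}=(x^1,\dots,x^N)$ in $\GT_N$ is \textit{driven by} $w$ if, for $0\le n<N$, the row $x^{n+1}$ is obtained by inserting $w_{n+1}$ into $x^n$.

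Our first result is purely deterministic.

\begin{thm}\label{Bijection}
Let $\beta\ge2$. For each $(p,w)\in\GT_N\times C_0$ there is at most one path $\mathsf{P}$ on $[0,T]$ that starts from $p$ and is driven by $w$. The set $\mathcal{O}$ of pairs $(p,w)$ for which it exists is open, and
\[
\mathsf{RS}_\beta:(p,w)\longmapsto\big(x^N(\cdot),\mathsf{P}(T)\big)
\]
is a homeomorphism from $\mathcal{O}$ onto
\[
\big\{(x,q)\in C([0,T],W^N)\times\GT_N:\ \text{the top row of $q$ is $x(T)$}\big\}.
\]
In the Dyson case, $\mathcal{O}$ is all of $\GT_N\times C_0$, the path $\mathsf{P}$ is jointly continuous in $(\beta,p,w)$, and $\wt(\mathsf{P}(t))=\wt(p)+w(t)$.
\end{thm}

By uniqueness, $\mathsf{P}(t)$ depends only on $p$ and on the input up to time $t$. In combinatorial terms, $w$ is a word inserted into the tableau $p$, $\mathsf{P}(T)$ is the resulting tableau, and the trajectory $x^N(\cdot)$ is the recording tableau.

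For $x\in W^N$, let $\cG_x$ be the $\beta$-Gibbs measure on patterns with top row $x$. Its density is $\prod_{n=1}^{N-1}\lambda_n(x^{n+1},x^n)$. Our main result identifies the image of Brownian motion under $\mathsf{RS}_\beta$.

\begin{thm}\label{MainTheorem}
Let $\beta\ge2$ and $x\in W^N$, in any of the three cases above. Let $p$ have law $\cG_x$ and let $w$ be an independent standard Brownian motion in $\R^N$. Then $(p,w)\in\mathcal{O}$ almost surely, and:
\begin{enumerate}[(i)]
\item the top row $x^N(\cdot)$ has law $\mathbb{P}^{(N)}_x$;
\item given $(x^N(t),\,t\le T)$, the pattern $\mathsf{P}(T)$ has law $\cG_{x^N(T)}$;
\item if $\beta>2$, all the terms $\ell_j$ in (\ref{insertion}) vanish almost surely.
\end{enumerate}
\end{thm}

Applying the theorem to the first $n$ rows, we see that row $n$ has law $\mathbb{P}^{(n)}_{x^n(0)}$ given its initial value. Thus $\mathsf{P}$ couples all $N$ processes, using only $N$ Brownian motions.

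\begin{rmk}
In the Dyson case with $\beta=2$ the drift in (\ref{insertion}) is zero. What remains is the series of Skorokhod reflections that defines the transformation of \cite{OConnellYor}, here with a general initial pattern. For $N=2$, put $u=x^1_1-x^2_1$ and $Z=x^2_1+x^2_2-2x^1_1$, so that $dZ=d(w_2-w_1)$. The gap in the top row is $Z+2u$, and
\[
du=g\left(\frac1{Z+u}-\frac1{Z+2u}\right)dt+d\ell_1 .
\]
At $g=0$ this is Pitman's transformation.
\end{rmk}

\begin{rmk}
In the Dyson case the maps with $\beta>2$ differ only by scaling. Indeed, if $\mathsf{P}$ is driven by $w$ with parameter $1$, then $\sqrt g\,\mathsf{P}$ is driven by $\sqrt g\,w$ with parameter $g$. So a single deterministic map sends Brownian motion of variance $\kappa$ to a rescaled Dyson Brownian motion with $\beta=2+2/\kappa$, for every $\kappa>0$, provided the initial pattern is Gibbs for that $\beta$.
\end{rmk}

\begin{rmk}
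The closest earlier work is by O'Connell \cite{OConnellBacklund}. He obtained generalizations of Pitman's theorem by adding noise to the B\"acklund transformations of rank one Calogero-Moser systems, which corresponds to $N=2$ here. We take the form $(\partial_x+\partial_y)\Phi$ of the drift from that paper. In the Dyson case, $\Phi_n$ generates a B\"acklund transformation of the type found in \cite{Wojciechowski}. The analogue for the Toda lattice is the geometric Robinson-Schensted correspondence, where all ranks are understood \cite{MatsumotoYor}, \cite{OConnellToda}. There the transformation is given by explicit integrals, and we have no such formula for (\ref{insertion}).
\end{rmk}

As in \cite{RogersPitman}, one can add a drift. In the Dyson case, for $\mu\in\R^N$, let $\mathcal{B}_\mu(x)=\int e^{\mu\cdot\wt(p)}\cG_x(dp)$ be the multivariate Bessel function, and let $\cG^\mu_x(dp)=e^{\mu\cdot\wt(p)}\cG_x(dp)/\mathcal{B}_\mu(x)$.

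\begin{cor}
Consider the Dyson case with $\beta\ge2$ and $x\in W^N$. Let $p$ have law $\cG^\mu_x$ and let $w$ be an independent Brownian motion with drift $\mu$. Then the top row is the Doob transform of $\beta$-Dyson Brownian motion by $e^{-|\mu|^2t/2}\mathcal{B}_\mu$. Given its trajectory up to time $T$, the pattern $\mathsf{P}(T)$ has law $\cG^\mu_{x^N(T)}$.
\end{cor}

\begin{proof}
Since $\wt(p)+w(T)=\wt(\mathsf{P}(T))$, the law of $(p,w)$ has density $e^{\mu\cdot\wt(\mathsf{P}(T))-|\mu|^2T/2}/\mathcal{B}_\mu(x)$ with respect to its law in Theorem \ref{MainTheorem}. Now apply parts (i) and (ii) of that theorem.
\end{proof}

A random initial pattern is needed in Theorem \ref{MainTheorem} even when $\beta=2$. If the top row starts from the origin, the initial pattern must be zero, but then (\ref{insertion}) is singular at time $0$. In this situation we prove the following.

\begin{thm}\label{Origin}
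Consider the Dyson case with $\beta\ge2$. Let $x(\cdot)$ be an $N$ particle $\beta$-Dyson Brownian motion started from the origin and, given its trajectory on $[0,T]$, let $q$ have law $\cG_{x(T)}$. Define $\mathsf{P}$ on $(0,T]$ by applying $\mathsf{RS}_\beta^{-1}$ to $(x,q)$ on each interval $[s,T]$. Then $\mathsf{P}(0+)=0$, and $w=\wt(\mathsf{P})$ is a standard Brownian motion in the filtration of $\mathsf{P}$. If moreover
\begin{align}\label{range}
(N-2)(N+1)(\beta-2)<2,
\end{align}
then $\mathsf{P}$ is adapted to the completed filtration of $w$. In that case $w$ and $(x,q)$ are almost surely functions of each other.
\end{thm}

We do not know whether (\ref{range}) can be removed from the last assertion. It plays no role in Theorems \ref{Bijection} and \ref{MainTheorem}. We also do not treat $\beta<2$, where the poles in (\ref{insertion}) become attractive.

We end this introduction with the idea of the proof. After reversing time, (\ref{insertion}) becomes the same equation with the roles of $x$ and $y$ exchanged. In both directions the singular terms are repulsive and have a triangular structure, and this gives the bijection. We then compute the change of measure between the two directions of time. It involves only the quantity $e^{-\Phi_n}(\Delta_x-\Delta_y)e^{\Phi_n}$, and (\ref{intertwining}) says that this is a function of $x$ minus a function of $y$.

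\section{Preliminaries on the kernel and on reflection}

Fix $1\le n<N$ and write $\Phi=\Phi_n$ and $\cS=\cS_n$. Let $\cS^\circ$ be the interior of $\cS$, where all $v_j>0$. We use the convention $v_0=v_{n+1}=\infty$, and we set $V_n=\frac12\Delta\psi_n/\psi_n$. Part (d) below is the wave equation associated with an intertwining, in the sense of \cite{PalShkolnikov}.

\begin{lem}\label{kernel}
The following hold on $\cS^\circ$.
\begin{enumerate}[(a)]
\item For $j\le n+1$ we have $D_j\Phi=g/v_{j-1}-g/v_j+G_j$, where $G_j$ is smooth on a neighbourhood of $\cS$ in $\R^{2n+1}$.
\item For $j\le n$, the function $v_j^{-1}(\partial_{x_{j+1}}+\partial_{y_j})\Phi$ is bounded on the intersection of $\cS^\circ$ with any compact subset of $\cS$.
\item For each compact interval $J\subset I$ there is a constant $C$ such that, if all coordinates lie in $J$,
\[
-\left(C+g/v_j^2\right)u_j\le D_j\Phi\le\left(C+g/v_{j-1}^2\right)u_j,\qquad j\le n .
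\]
In the Dyson case we also have $D_{n+1}\Phi\le g/v_n$ and $\sum_{j=1}^{n+1}D_j\Phi=0$.
\item $\frac12e^{-\Phi}(\Delta_x-\Delta_y)e^{\Phi}=V_{n+1}(x)-V_n(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $\chi(r,s)=\log\frac{h(r)-h(s)}{r-s}$ is smooth and symmetric on $I^2$, and $\chi(r,r)=\log h'(r)$. Since $\omega_n=\omega_{n+1}(h')^\theta$, we have $\Phi=gA+\Xi$ up to an additive constant, where
\begin{align*}
A&=\sum_{i,j}\log|x_j-y_i|-\sum_{j<k}\log|x_j-x_k|-\sum_{i<l}\log|y_i-y_l|,\\
\Xi&=g\Big(\sum_{i,j}\chi(x_j,y_i)-\sum_{j<k}\chi(x_j,x_k)-\sum_{i\le l}\chi(y_i,y_l)\Big)+\sum_j\log\omega_{n+1}(x_j)-\sum_i\log\omega_{n+1}(y_i).
\end{align*}
The function $\Xi$ is smooth on $I^{2n+1}$, and it is zero in the Dyson case. The only coordinates that can coincide on $\cS$ are $y_j$ and $x_{j+1}$. This proves (a).

If we set $x_k=y_i=r$ in $\Xi$, all the terms containing $r$ cancel. Hence $(\partial_{x_k}+\partial_{y_i})\Xi$ vanishes when $x_k=y_i$, and so
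\begin{align}\label{Xi}
|(\partial_{x_k}+\partial_{y_i})\Xi|\le C|x_k-y_i|\quad\text{on }J^{2n+1}.
\end{align}
For the other part of $\Phi$ we have
\begin{align}\label{pair}
(\partial_{x_k}+\partial_{y_i})A=\sum_{l\ne i}\left(\frac1{x_k-y_l}-\frac1{y_i-y_l}\right)+\sum_{m\ne k}\left(\frac1{y_i-x_m}-\frac1{x_k-x_m}\right).
\end{align}
When $(k,i)=(j+1,j)$, no denominator here vanishes on $\cS$, so each bracket is $O(v_j)$ on compact subsets. This proves (b).

For $j<k\le n+1$, let
\[
R_{jk}=\int_{x_j}^{y_j}\int_{x_k}^{y_k}\frac{2}{(s-r)^3}\,ds\,dr\ \ge0,
\]
where the upper limit $y_{n+1}$ is read as $+\infty$. Evaluating the integral and comparing with (\ref{pair}) gives
\[
D_jA=\sum_{k<j}R_{kj}-\sum_{k>j}R_{jk},\qquad j\le n,
\]
and direct differentiation gives the same formula for $j=n+1$. In particular $\sum_jD_jA=0$. The intervals $(x_k,y_k)$ are disjoint. Enlarging the union of those with $k<j$ to $(-\infty,y_{j-1})$, we get $\sum_{k<j}R_{kj}\le u_j/v_{j-1}^2$ for $j\le n$, and $\sum_{k\le n}R_{k,n+1}\le1/v_n$. In the same way, $\sum_{k>j}R_{jk}\le u_j/v_j^2$. Together with (\ref{Xi}), this proves (c).

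For (d), take open balls $U\subset\R^{n+1}$ and $U'\subset\R^n$ with $U\times U'\subset\cS^\circ$, and let $f\in C_c^\infty(U')$. Then $\Lambda_nf$ is bounded, and it is smooth on $U$. The process started from $x\in U$ leaves a fixed neighbourhood of $x$ by time $t$ with probability $o(t)$. We may therefore apply (\ref{intertwining}) to $f$ and differentiate at $t=0$. This gives $L^{(n+1)}\Lambda_nf=\Lambda_nL^{(n)}f$ on $U$, where
\[
L^{(n)}=\psi_n^{-1}\circ\left(\tfrac12\Delta-V_n\right)\circ\psi_n
\]
is the generator of (\ref{sde}). As $f$ is arbitrary, integration by parts yields $(\frac12\Delta_x-V_{n+1}(x))e^\Phi=(\frac12\Delta_y-V_n(y))e^\Phi$.
\end{proof}

Next, we need a one-dimensional reflection problem with a singular drift. It is a special case of the problem studied in \cite{Cepa}. We give the short proof, since we will need to vary the drift. Let $\mathcal{F}$ be the set of non-increasing functions $f:(0,\infty)\to[0,\infty)$ that are Lipschitz on $[\delta,\infty)$ for every $\delta>0$. We put $f(0)=f(0+)\in[0,\infty]$, and we write $\|\cdot\|_t$ for the supremum norm on $[0,t]$.

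\begin{lem}\label{reflection}
Let $f\in\mathcal{F}$, and let $z$ be a continuous real path with $z(0)\ge0$. There is a unique continuous path $K$ such that
\[
v=z+K\ge0,\qquad K(t)=\int_0^tf(v(s))\,ds+\ell(t),
\]
where $\ell$ is continuous and non-decreasing, starts from $0$, and grows only when $v=0$. Moreover, suppose that $\tilde K$ corresponds to $(\tilde f,\tilde z)$, and that $|f-\tilde f|\le\delta$ on $(\delta,\infty)$ for some $\delta\ge0$. Then
\begin{align}\label{lipschitz}
\|K-\tilde K\|_t\le\|z-\tilde z\|_t+\delta(1+t).
\end{align}
\end{lem}

\begin{proof}
Consider a subinterval of $[0,t]$ on which $\tilde K-K>\|z-\tilde z\|_t+\delta$. There $\tilde v>v+\delta$, so $\tilde\ell$ is constant and
\[
d\tilde K=\tilde f(\tilde v)\,ds\le(f(v)+\delta)\,ds\le dK+\delta\,ds .
\]
This bounds $\tilde K-K$ from above, and by symmetry we get (\ref{lipschitz}). Uniqueness follows.

For existence, note that $f_m=f(\cdot+1/m)$ is Lipschitz on $[0,\infty)$. The problem for $f_m$ is therefore solved by Picard iteration with the usual Skorokhod map. By (\ref{lipschitz}), its solutions $K_m$ converge uniformly to some $K$, and $v=z+K\ge0$. On the open set $\{v>0\}$ we have $dK=f(v)\,ds$, and Fatou's lemma gives $dK\ge f(v)\,ds$ everywhere. So $\ell=K-\int f(v)\,ds$ has the required properties.
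\end{proof}

\section{Proof}

The argument has 5 steps. Steps 1 and 2 prove Theorem \ref{Bijection}, Steps 3 and 4 prove Theorem \ref{MainTheorem}, and Step 5 proves Theorem \ref{Origin}. The bottom row solves $dx^1=dw_1+(\log\omega_1)'(x^1)\,dt$. This equation has a smooth drift, it determines $w_1$ from $x^1$, and for Brownian $w_1$ it is (\ref{sde}). So we concentrate on a single insertion with $n\ge1$.

\paragraph{Step 1} We solve the insertion equation locally, in both directions of time. For $f\in\mathcal{F}$, consider the \textit{forward} and \textit{backward} systems
\begin{align}
dx_j&=dy_j+G_j(x,y)\,dt+dK_{j-1}-dK_j,&&1\le j\le n+1,\label{forward}\\
dy_j&=dx_j+G_j(x,y)\,dt+dK_{j-1}-dK_j,&&1\le j\le n.\label{backward}
\end{align}
Here $dy_{n+1}$ stands for $dw$, we set $K_0=K_{n+1}=0$, and $K_j=\int f(v_j)\,dt+\ell_j$ for $1\le j\le n$, with $\ell_j$ as in Lemma \ref{reflection}. The data are an initial point in $\cS$ and a continuous driving path. The driving path is $(y,w)$ in (\ref{forward}) and $x$ in (\ref{backward}). By Lemma \ref{kernel}(a), the forward system with $f(v)=g/v$ is exactly (\ref{insertion}).

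The two systems are exchanged by time reversal. Precisely, $(x,y)$ satisfies the first $n$ equations of (\ref{forward}) on $[0,T]$ if and only if $(x,y)(T-\cdot)$ satisfies (\ref{backward}), with $K_j$ replaced by $K_j(T)-K_j(T-\cdot)$. The last equation of (\ref{forward}) then determines $w$.

Suppose first that $G$ has been replaced by a smooth compactly supported function on $\R^{2n+1}$, and that the only constraints on the path are $v_j\ge0$. We call this a \textit{truncated} system. In both directions $v_j=z_j+K_j$, where $z_j(0)=v_j(0)$ and
\begin{align}\label{triangular}
dz_j=\begin{cases}
dy_{j+1}-dy_j+G_{j+1}\,dt-dK_{j+1}&\text{in (\ref{forward})},\\
dx_{j+1}-dx_j-G_j\,dt-dK_{j-1}&\text{in (\ref{backward})}.
\end{cases}
\end{align}
If the path $\int G\,dt$ is regarded as known, Lemma \ref{reflection} determines the $K_j$ one after another. The order is $j=n,\dots,1$ in the forward system and $j=1,\dots,n$ in the backward one. The result is Lipschitz, in each norm $\|\cdot\|_t$, as a function of the data and of $\int G\,dt$. Picard iteration now gives a unique solution on $[0,T]$. By (\ref{lipschitz}) and Gronwall's lemma, the solution and the $K_j$ depend continuously on the data, on $G$, and on $f$ in the sense of Lemma \ref{reflection}.

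The set $\cS$ is relatively open in $\{v_1,\dots,v_n\ge0\}$. Using truncations that agree with $G$ near larger and larger compact subsets of $\cS$, we obtain a unique maximal solution in $\cS$ of each original system. Either it exists on all of $[0,T]$, in which case we say that it \textit{survives}, or it leaves every compact subset of $\cS$ during its lifetime. For each $t$, the data for which it exists on $[0,t]$ form an open set, on which it depends continuously on the data.

\paragraph{Step 2} We take $f(v)=g/v$ and decide when the solutions survive.

Consider the backward system, driven by a path $x$ in $W^{n+1}$. Let $\delta>0$ be the smallest gap of $x$ on $[0,T]$. By interlacing, all coordinates stay in a compact subinterval of $I$. We have
\[
du_j=D_j\Phi\,dt+d\ell_{j-1}-d\ell_j .
\]
When $u_j<\delta/2$ we have $v_j>\delta/2$. Then $\ell_j$ does not grow, and Lemma \ref{kernel}(c) gives $du_j\ge-(C+4g/\delta^2)u_j\,dt$. Hence
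\begin{align}\label{lower}
u_j(t)\ge\min(u_j(0),\delta/2)\,e^{-(C+4g/\delta^2)t}.
\end{align}
The solution therefore stays in a compact subset of $\cS$. We conclude that \textit{the backward solution survives if and only if its driving path stays in $W^{n+1}$}.

Now consider the forward system, driven by $w$ and by a path $y$ in $W^n$. Let $\delta>0$ be a lower bound for the gaps of $y$. Suppose that $x$ stays in a compact subinterval of $I$ during its lifetime. This time $du_j=-D_j\Phi\,dt-d\ell_{j-1}+d\ell_j$, and $u_j<\delta/2$ implies $v_{j-1}>\delta/2$. The upper bound in Lemma \ref{kernel}(c) gives (\ref{lower}) again. Thus \textit{the forward solution survives unless $x$ leaves every compact subinterval of $I$}.

In the Dyson case this cannot happen. By Lemma \ref{kernel}(c), $d(x_{n+1}-w)\le g\,dt$ whenever $x_{n+1}>y_n+1$, so $x_{n+1}$ is bounded above. The coordinates $x_2,\dots,x_n$ are bounded by interlacing. Finally, adding the equations in (\ref{insertion}) gives
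\[
d\Big(\sum_jx_j-\sum_iy_i\Big)=dw,
\]
which bounds $x_1$ from below. This last identity is also the assertion about the weight in Theorem \ref{Bijection}.

To construct $\mathsf{RS}_\beta$, we solve the forward systems for the rows $1,\dots,N$ in turn. Conversely, given $(x,q)$, we reverse time and solve the backward systems for the rows $N-1,\dots,1$, starting from the rows of $q$. All of these survive, and they determine $p$ and $w$. By Step 1, the two maps are continuous and inverse to each other, and $\mathcal{O}$ is open. In the Dyson case $G$ is proportional to $g$, and $|g/v-\tilde g/v|\le\delta$ for $v>\delta=|g-\tilde g|^{1/2}$. This gives the continuity in $\beta$ and completes the proof of Theorem \ref{Bijection}.

\paragraph{Step 3} We compare the laws of the forward and backward solutions $Z=(x,y)$. For $z\in\cS$, let $\mathbf{E}_z$ refer to the forward solution from $z$ when $(y,w)$ is a standard Brownian motion. Let $\hat{\mathbf{E}}_z$ refer to the backward solution from $z$ when $x$ is a standard Brownian motion. In both cases $f(v)=g/v$, and a functional of $Z$ is taken to be zero if $Z$ does not survive. Write $\check Z(t)=Z(T-t)$. We claim that for every measurable $H\ge0$ on $C([0,T],\cS)$,
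\begin{align}\label{duality}
\int_{\cS}e^{\Phi(z)}\,\mathbf{E}_z\Big[H(Z)\,e^{-\int_0^TV_n(y)dt}\Big]dz
=\int_{\cS}e^{\Phi(z)}\,\hat{\mathbf{E}}_z\Big[H(\check Z)\,e^{-\int_0^TV_{n+1}(x)dt}\Big]dz .
\end{align}

\textit{A smooth version.} Let $\varphi\in C_c^\infty(\R^{2n+1})$ be arbitrary. Put $F_j=D_j\varphi$ for $j\le n+1$, and
\[
Q_\varphi=\tfrac12e^{-\varphi}(\Delta_x-\Delta_y)e^\varphi .
\]
Let $e_j\in\R^{2n+1}$ be the direction of the derivative $D_j$. Let $F^x$ be the vector with $x$ components $F_1,\dots,F_{n+1}$ and zero $y$ components. Let $F^y$ be the vector with $y$ components $F_1,\dots,F_n$ and zero $x$ components. Then $F^x+F^y=\sum_jF_je_j$. For a standard Brownian motion $B$ in $\R^{n+1}$, consider three processes started from $z$:
\[
dZ=\sum_je_j\,dB_j+F^x(Z)\,dt,\qquad
d\tilde Z=\sum_je_j\,dB_j-F^x(\tilde Z)\,dt,\qquad
d\hat Z=\sum_je_j\,dB_j+F^y(\hat Z)\,dt .
\]
The first and the third are the forward and backward systems with $\varphi$ in place of $\Phi$.

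For fixed $B$, the map $z\mapsto Z(T)$ is a diffeomorphism with Jacobian $\exp\int_0^T\mathrm{div}F^x(Z)\,dt$. The reversed path solves the equation for $\tilde Z$, driven by the Brownian motion $B(T-\cdot)-B(T)$. Changing variables from $z$ to $Z(T)$, we get
\[
\int e^{\varphi(z)}\,\mathbb{E}[H(Z)]\,dz=\int\mathbb{E}\Big[H\big(\tilde Z(T-\cdot)\big)\,e^{\varphi(\tilde Z(T))-\int_0^T\mathrm{div}F^x(\tilde Z)dt}\Big]dz .
\]
By It\^o's formula, with all integrands evaluated along $\tilde Z$,
\[
\varphi(\tilde Z(T))=\varphi(z)+\int_0^TF\cdot dB+\int_0^T\Big(\tfrac12\sum_jD_j^2\varphi-F\cdot\nabla_x\varphi\Big)dt .
\]
Moreover, expanding the squares shows that
\[
\tfrac12\sum_jD_j^2\varphi-\mathrm{div}F^x+\tfrac12|F|^2-F\cdot\nabla_x\varphi
=\tfrac12\left(\Delta_y\varphi-\Delta_x\varphi+|\nabla_y\varphi|^2-|\nabla_x\varphi|^2\right)=-Q_\varphi .
\]
The exponential factor above is therefore equal to
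\[
e^{\varphi(z)}\,e^{-\int_0^TQ_\varphi\,dt}\,\exp\Big(\int_0^TF\cdot dB-\tfrac12\int_0^T|F|^2dt\Big).
\]
By Girsanov's theorem, the last factor adds the drift $\sum_jF_je_j$ to $\tilde Z$, and so turns its law into that of $\hat Z$. Hence
\begin{align}\label{smooth}
\int e^{\varphi(z)}\,\mathbb{E}[H(Z)]\,dz=\int e^{\varphi(z)}\,\mathbb{E}\Big[H\big(\hat Z(T-\cdot)\big)\,e^{-\int_0^TQ_\varphi(\hat Z)dt}\Big]dz .
\end{align}

\textit{Keeping the paths off the boundary.} The solutions in (\ref{duality}) may hit the faces $v_j=0$, so we first strengthen the repulsion. For $\epsilon>0$ let
\[
\phi_\epsilon(v)=2\log\frac v{v+\epsilon},\qquad
\Phi^\epsilon=\Phi+\sum_{j=1}^n\phi_\epsilon(v_j),\qquad
f_\epsilon(v)=\frac gv+\phi_\epsilon'(v)=\frac gv+\frac{2\epsilon}{v(v+\epsilon)} .
\]
Then $f_\epsilon\in\mathcal{F}$. Inside $\cS^\circ$, the systems (\ref{forward}) and (\ref{backward}) with $f=f_\epsilon$ are the equations for $Z$ and $\hat Z$ with $\varphi=\Phi^\epsilon$. We write $\mathbf{E}^\epsilon_z$ and $\hat{\mathbf{E}}^\epsilon_z$ for the corresponding expectations.

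Started in $\cS^\circ$, these solutions almost surely never hit a face $v_j=0$. It suffices to check this for truncated systems, and we do so by induction in the order given after (\ref{triangular}). Suppose that the gaps preceding $v_j$ in this order stay positive on $[0,T]$. Until $v_j$ hits zero, its martingale part has bracket $2t$, and its drift is $2/v_j$ plus a term that is pathwise bounded below. The drift of $\log v_j$ is then at least $v_j^{-2}-Cv_j^{-1}$, with a finite random $C$, and so it is bounded below. If $v_j$ reached zero, the local martingale part of $\log v_j$ would tend to $-\infty$. This is impossible for a time-changed Brownian motion.

Now apply (\ref{smooth}) to functions $\varphi$ that agree with $\Phi^\epsilon$ near a compact subset of $\cS^\circ$, and to functionals supported on paths in that subset. Letting the subset increase to $\cS^\circ$ and using the previous paragraph, we obtain
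\begin{align}\label{dualityeps}
\int_{\cS}e^{\Phi^\epsilon(z)}\,\mathbf{E}^\epsilon_z[H(Z)]\,dz=\int_{\cS}e^{\Phi^\epsilon(z)}\,\hat{\mathbf{E}}^\epsilon_z\Big[H(\check Z)\,e^{-\int_0^TQ_{\Phi^\epsilon}(Z)dt}\Big]dz
\end{align}
for every measurable $H\ge0$ on $C([0,T],\cS)$.

\textit{The limit $\epsilon\to0$.} Let $H$ be bounded and continuous, and suppose that it vanishes unless the path stays in a given compact set $\mathcal{K}\subset\cS$. Both sides of (\ref{dualityeps}) can then be computed with one truncation of $G$, the same for all $\epsilon$. We have $|f_\epsilon(v)-g/v|\le\delta$ for $v>\delta=(2\epsilon)^{1/3}$. By Step 1, for each driving path, the truncated solutions and their terms $K^\epsilon_j$ converge uniformly to those for $f(v)=g/v$. Also, $e^{\Phi^\epsilon}$ increases to $e^\Phi$ on $\cS^\circ$, and $e^\Phi$ is bounded on $\mathcal{K}$.

It remains to control $Q_{\Phi^\epsilon}$. The terms $\phi_\epsilon''$ and $(\phi_\epsilon')^2$ cancel between the $x$ and $y$ derivatives, so
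\[
Q_{\Phi^\epsilon}-Q_\Phi=\sum_{j=1}^n\phi_\epsilon'(v_j)\,(\partial_{x_{j+1}}+\partial_{y_j})\Phi .
\]
By Lemma \ref{kernel}(b), on $\mathcal{K}\cap\cS^\circ$ this is at most $C\sum_jv_j\phi_\epsilon'(v_j)$ in absolute value. We have $v\phi'_\epsilon(v)\le2$. Treating $v\le\sqrt\epsilon$ and $v>\sqrt\epsilon$ separately, we also have $v\phi_\epsilon'(v)\le\sqrt\epsilon\,(f_\epsilon(v)+2)$. So along a solution that stays in $\mathcal{K}$, the integral $\int_0^T|Q_{\Phi^\epsilon}-Q_\Phi|\,dt$ is bounded by a constant, and it is also bounded by
\[
C\sqrt\epsilon\,\sum_j\big(K_j^\epsilon(T)+2T\big),
\]
which tends to zero.

By Lemma \ref{kernel}(d), $Q_\Phi=V_{n+1}(x)-V_n(y)$, which is continuous on $\cS$. We can now let $\epsilon\to0$ in (\ref{dualityeps}) by dominated convergence. Replacing $H$ by $He^{-\int V_n(y)dt}$ gives (\ref{duality}) for our class of functionals. This class determines measures on $C([0,T],\cS)$, so (\ref{duality}) holds in general.

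\paragraph{Step 4} We prove Theorem \ref{MainTheorem}, beginning with a single insertion.

Fix $\xi\in W^{n+1}$. Sample $y(0)$ from $\Lambda_n(\xi,\cdot)$, let $y$ have law $\mathbb{P}^{(n)}_{y(0)}$, and let $w$ be an independent Brownian motion. Let $x$ be the forward solution with $x(0)=\xi$, and write $\mathsf{E}_\xi$ for the expectation. We claim that the solution survives almost surely, and that for bounded continuous $H_1,H_2\ge0$,
\begin{align}\label{twolevel}
\mathsf{E}_\xi\big[H_1(x)\,H_2(y(T))\big]=\mathbb{E}^{(n+1)}_\xi\big[H_1(X)\,(\Lambda_nH_2)(X(T))\big].
\end{align}

By Girsanov's theorem, $\mathbb{P}^{(n)}_{y(0)}$ is Wiener measure, restricted to the paths that stay in $W^n$ on $[0,T]$ and weighted by
\[
\frac{\psi_n(y(T))}{\psi_n(y(0))}\,e^{-\int_0^TV_n(y)dt}.
\]
The same holds with $n+1$ in place of $n$. Take $\rho\ge0$ in $C_c(W^{n+1})$, and apply (\ref{duality}) to
\[
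H(x,y)=\rho(x(0))\,\frac{\psi_n(y(T))}{\psi_{n+1}(x(0))}\,H_1(x)\,H_2(y(T)).
\]
Since $e^\Phi=\lambda_n\psi_{n+1}/\psi_n$, the left side of (\ref{duality}) becomes
\[
\int\rho(\xi)\,\mathsf{E}_\xi[H_1(x)H_2(y(T));\text{ survival}]\,d\xi .
\]
On the right side, $z$ is the final point of $\check Z$. By Step 2, survival there means that the Brownian path $x$ stays in $W^{n+1}$, and this does not depend on the $y$ component of $z$. Integrating out that component leaves the factor $\psi_{n+1}\Lambda_nH_2$, evaluated at the $x$ component. Brownian motion is reversible with respect to Lebesgue measure, so the right side equals
\[
\int\rho(\xi)\,\mathbb{E}^{(n+1)}_\xi[H_1(X)(\Lambda_nH_2)(X(T))]\,d\xi .
\]
Taking $H_1=H_2=1$, and then a countable determining family of functionals, proves the claim for almost every $\xi$.

For general $\xi$, choose points $\xi_m\to\xi$ at which the claim holds. The laws of the data $(\xi_m,y,w)$ converge weakly to the law of the data for $\xi$. Likewise $\mathbb{P}^{(n+1)}_{\xi_m}\to\mathbb{P}^{(n+1)}_\xi$ weakly on $C([0,T],W^{n+1})$. For a compact interval $J\subset I$, the data for which some coordinate of $x$ leaves $J$ during its lifetime form an open set, by Step 1. The probability of this set for $\xi$ is therefore at most
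\[
\sup_m\mathbb{P}^{(n+1)}_{\xi_m}(\text{some coordinate leaves }J\text{ by time }T).
\]
By tightness, this tends to zero as $J$ increases to $I$. Step 2 now shows that the solution from $\xi$ survives almost surely, and (\ref{twolevel}) follows from the continuous mapping theorem.

Parts (i) and (ii) follow by induction on the number of rows. Suppose that they hold for the first $n$ rows, and let the first $n+1$ rows start from $\cG_\xi$. Then $x^n(0)$ has law $\Lambda_n(\xi,\cdot)$ and $x^n$ has law $\mathbb{P}^{(n)}_{x^n(0)}$. Given the paths $x^n$ and $w_{n+1}$, the first $n$ rows at time $T$ have law $\cG_{x^n(T)}$. The path $x^{n+1}$ is a function of these two paths. By (\ref{twolevel}), it has law $\mathbb{P}^{(n+1)}_\xi$, and given $x^{n+1}$ the row $x^n(T)$ has law $\Lambda_n(x^{n+1}(T),\cdot)$. This is the statement for $n+1$ rows.

For (iii), let $g>0$. In the filtration generated by $p$ and $w$, each $x^n_j$ is a continuous semimartingale with martingale part $w_j$. Assume by induction that the finite variation parts in row $n$ are absolutely continuous. The gap $v_j=x^{n+1}_{j+1}-x^n_j$ has bracket $2t$. If $L^r$ denotes its local time at level $r$, the occupation formula gives
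\[
\int_0^\infty L^r_T\,\frac{dr}r=2\int_0^T\frac{dt}{v_j}<\infty .
\]
Local times are right-continuous in $r$ (see Chapter VI of \cite{RevuzYor}), so $L^0_T=0$. The set $\{t:v_j(t)=0\}$ has Lebesgue measure zero. Tanaka's formula, with the convention $\ell_{n+1}=0$, now yields
\[
0=\tfrac12L^0_T=\int_0^T1_{\{v_j=0\}}\,dv_j=\ell_j(T)-\int_0^T1_{\{v_j=0\}}\,d\ell_{j+1}.
\]
Hence $\ell_n,\ell_{n-1},\dots,\ell_1$ vanish in turn, and the finite variation parts in row $n+1$ are absolutely continuous. This completes the proof of Theorem \ref{MainTheorem}.

\paragraph{Step 5} We prove Theorem \ref{Origin}.

Almost surely $x(t)\in W^N$ for all $t>0$, so $\mathsf{P}$ is well defined on $(0,T]$. All its coordinates lie between $x_1$ and $x_N$, which gives $\mathsf{P}(0+)=0$.

Fix $s>0$ and condition on $x$ up to time $s$. The rest of $x$, together with $q$, then has the law of the output in Theorem \ref{MainTheorem}, on the interval $[s,T]$ and with starting point $x(s)$. Since $\mathsf{RS}_\beta$ is injective, $\mathsf{P}(s)$ has conditional law $\cG_{x(s)}$, and $w(s+\cdot)-w(s)$ is an independent Brownian motion. The path $\mathsf{P}$ up to time $s$ is a function of $\mathsf{P}(s)$ and of $x$ up to time $s$. Hence $w$ is a Brownian motion in the filtration of $\mathsf{P}$. By Theorem \ref{MainTheorem} and (\ref{intertwining}), each row of $\mathsf{P}$ is a $\beta$-Dyson Brownian motion started from the origin.

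Now assume (\ref{range}). Let $\mathsf{P}$ and $\mathsf{P}'$ be two copies that are conditionally independent given $w$. It suffices to show that they coincide. Indeed, $\mathsf{P}$ is then a function of $w$, and it is adapted because its past is independent of the future increments of $w$.

The bottom rows both equal $w_1$. Suppose that the two rows with index $n$ are equal to the same path $y$. Let $x$ and $x'$ now denote the two rows with index $m=n+1$, and let $\eta=x-x'$. If $\beta=2$, then $G=0$, and Step 1 gives $\sup_{[s,T]}|\eta|\le C|\eta(s)|$ with $C$ independent of $s$. Letting $s\to0$ gives $\eta=0$.

If $\beta>2$, then $\eta$ is absolutely continuous on $[s,T]$, by Theorem \ref{MainTheorem}(iii). For almost every $t$ we have $\dot\eta=M\eta$, where $M$ is the average of the matrix $(\partial_{x_k}D_i\Phi)_{i,k}$ over the segment from $x'$ to $x$. The columns of this matrix sum to zero. Its off-diagonal entries are
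\[
\partial_{x_k}D_i\Phi=g\left(\frac1{(y_i-x_k)^2}-\frac1{(x_i-x_k)^2}\right),
\]
with $y_{n+1}$ read as $+\infty$. They are non-negative for $i<k$. For $i>k$ they are negative, and by interlacing their absolute values sum to at most $g/(x_{k+1}-x_k)^2$.

Let $S(x)=\sum_{i<j}(x_i-x_j)^{-2}$, which is a convex function on $W^m$. Writing $|\cdot|_1$ for the $\ell^1$ norm, we obtain
\[
\frac d{dt}|\eta|_1\le\sum_k|\eta_k|\Big(M_{kk}+\sum_{i\ne k}|M_{ik}|\Big)\le g\big(S(x)+S(x')\big)|\eta|_1 .
\]
Consequently,
\begin{align}\label{gronwall}
\sup_{[s,T]}|\eta|_1\le|\eta(s)|_1\exp\Big(g\int_s^T\big(S(x)+S(x')\big)dt\Big).
\end{align}

As a function of $\log t$, the process $x(t)/\sqrt t$ is a stationary ergodic diffusion. Its invariant density is proportional to $\prod_{i<j}(x_j-x_i)^\beta e^{-|x|^2/2}$. To find the mean of $S$, use the vector field with components $c_i=\sum_{j\ne i}(x_i-x_j)^{-1}$. It satisfies
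\[
\mathrm{div}\,c=-2S,\qquad|c|^2=2S,\qquad c\cdot x=\tfrac12m(m-1).
\]
Integration by parts, which has no boundary terms since $\beta>1$, shows that the mean of $S$ is $\frac{m(m-1)}{4(\beta-1)}$. We apply the ergodic theorem to $x$ and to $x'$. As $s\to0$, the exponential in (\ref{gronwall}) is almost surely $s^{-\gamma+o(1)}$, where
\[
\gamma=\frac{(\beta-2)\,m(m-1)}{4(\beta-1)} .
\]
The inequality $\gamma<\frac12$ is equivalent to $(m-2)(m+1)(\beta-2)<2$, and this follows from (\ref{range}) because $m\le N$. The random variables $|\eta(s)|_1/\sqrt s$ are tight, so the right side of (\ref{gronwall}) tends to zero in probability. Hence $\eta=0$, which completes the induction and the proof. \qed

\begin{thebibliography}{99}

\bibitem{AignerFrieden}
{\sc F. Aigner, G. Frieden,}
\textit{qRSt: a probabilistic Robinson-Schensted correspondence for Macdonald polynomials}, International Mathematics Research Notices, (2022).

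\bibitem{Assiotis}
{\sc T. Assiotis,}
\textit{Intertwinings for general $\beta$-Laguerre and $\beta$-Jacobi processes}, arXiv:1609.03764, (2016).

\bibitem{InterlacingDiffusions}
{\sc T. Assiotis, N. O'Connell, J. Warren,}
\textit{Interlacing diffusions}, arXiv:1607.07182, (2016).

\bibitem{BBO}
{\sc P. Biane, P. Bougerol, N. O'Connell,}
\textit{Littelmann paths and Brownian paths}, Duke Mathematical Journal, Vol. 130, (2005).

\bibitem{BorodinPetrov}
{\sc A. Borodin, L. Petrov,}
\textit{Nearest neighbor Markov dynamics on Macdonald processes}, Advances in Mathematics, Vol. 300, (2016).

\bibitem{BougerolJeulin}
{\sc P. Bougerol, T. Jeulin,}
\textit{Paths in Weyl chambers and random matrices}, Probability Theory and Related Fields, Vol. 124, (2002).

\bibitem{BudwayShkolnikov}
{\sc B. Budway, M. Shkolnikov,}
\textit{Multilevel Dyson Brownian motions via the superposition principle}, arXiv:2403.10724, (2024).

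\bibitem{Cepa}
{\sc E. C\'epa,}
\textit{Probl\`eme de Skorohod multivoque}, Annals of Probability, Vol. 26, (1998).

\bibitem{CepaLepingle}
{\sc E. C\'epa, D. L\'epingle,}
\textit{Diffusing particles with electrostatic repulsion}, Probability Theory and Related Fields, Vol. 107, (1997).

\bibitem{DemniJacobi}
{\sc N. Demni,}
\textit{$\beta$-Jacobi processes}, Advances in Pure and Applied Mathematics, Vol. 1, (2010).

\bibitem{DemniBESQ}
{\sc N. Demni,}
\textit{Radial Dunkl processes: existence and uniqueness, hitting time, beta processes and random matrices}, arXiv:0707.0367, (2007).

\bibitem{GorinShkolnikov}
{\sc V. Gorin, M. Shkolnikov,}
\textit{Multilevel Dyson Brownian motions via Jack polynomials}, Probability Theory and Related Fields, Vol. 163, (2015).

\bibitem{MatsumotoYor}
{\sc H. Matsumoto, M. Yor,}
\textit{An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, Part I}, Nagoya Mathematical Journal, Vol. 159, (2000).

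\bibitem{OConnellTams}
{\sc N. O'Connell,}
\textit{A path-transformation for random walks and the Robinson-Schensted correspondence}, Transactions of the American Mathematical Society, Vol. 355, (2003).

\bibitem{OConnellToda}
{\sc N. O'Connell,}
\textit{Directed polymers and the quantum Toda lattice}, Annals of Probability, Vol. 40, (2012).

\bibitem{OConnellBacklund}
{\sc N. O'Connell,}
\textit{Stochastic B\"acklund transformations}, S\'eminaire de Probabilit\'es XLVII, Lecture Notes in Mathematics, Vol. 2137, (2015).

\bibitem{OConnellYor}
{\sc N. O'Connell, M. Yor,}
\textit{A representation for non-colliding random walks}, Electronic Communications in Probability, Vol. 7, (2002).

\bibitem{PalShkolnikov}
{\sc S. Pal, M. Shkolnikov,}
\textit{Intertwining diffusions and wave equations}, arXiv:1306.0857, (2015).

\bibitem{Pitman}
{\sc J. W. Pitman,}
\textit{One-dimensional Brownian motion and the three-dimensional Bessel process}, Advances in Applied Probability, Vol. 7, (1975).

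\bibitem{RamananShkolnikov}
{\sc K. Ramanan, M. Shkolnikov,}
\textit{Intertwinings of $\beta$-Dyson Brownian motions of different dimensions}, arXiv:1608.01597, (2016).

\bibitem{RevuzYor}
{\sc D. Revuz, M. Yor,}
\textit{Continuous Martingales and Brownian Motion}, Third Edition, Springer-Verlag, (1999).

\bibitem{RogersPitman}
{\sc L. C. G. Rogers, J. W. Pitman,}
\textit{Markov functions}, Annals of Probability, Vol. 9, (1981).

\bibitem{Sun}
{\sc Y. Sun,}
\textit{Laguerre and Jacobi analogues of the Warren process}, arXiv:1610.01635, (2016).

\bibitem{Warren}
{\sc J. Warren,}
\textit{Dyson's Brownian motions, intertwining and interlacing}, Electronic Journal of Probability, Vol. 12, (2007).

\bibitem{Wojciechowski}
{\sc S. Wojciechowski,}
\textit{The analogue of the B\"acklund transformation for integrable many-body systems}, Journal of Physics A, Vol. 15, (1982).

\end{thebibliography}
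\end{document}
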